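# Improving the Union-Bound Error Exponent of Linear Block Codes over the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—We derive a lower bound on the maximum likelihood (ML) error exponent of linear code ensembles over the $q$-ary erasure channel, using only the weight spectral shape. For ensembles of positive rate it is never smaller than the bound of Paolini and Liva. Suppose also that the shape has a negative upper limit at zero weight. If their threshold is below the Shannon limit, the new exponent is strictly larger on an interval that starts at their critical erasure probability and extends past their threshold. Otherwise, no bound based on the shape alone can improve on theirs above that critical probability. For random parity-check codes followed by repetition, the new bound is the exact exponent at every erasure probability.

## I. Introduction

This paper gives a lower bound $\widetilde E_G$ on the ML error exponent of a linear code ensemble over the erasure channel. Its only input is the weight spectral shape $G$, or an upper bound on the average weight enumerator (AWE).

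Shulman and Feder [1] bounded the exponent by comparing the AWE with that of random codes. On the erasure channel one can instead fix the number of erasures and apply a union bound to the codewords hidden in the erased positions [2], [3]. Burshtein and Miller [4] obtained an exponent in this way for expurgated low-density parity-check codes. Paolini and Liva [5] treated general ensembles, obtaining an exponent $E_G$ and a threshold bound $\delta^*$. Their Theorem 1 is the result improved here, and we know of no published general improvement with the same input. The bounds of [6], [7] use different information, namely generalized Hamming weights.

We reveal the received symbols one at a time and follow the subcode that remains hidden. The spectrum constrains the whole sequence of support sizes of these subcodes, and an explicit positive kernel turns the constraints into an exponent. The resulting bound holds at every block length, up to a polynomial factor.

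For positive rate we prove $\widetilde E_G\ge E_G$. If moreover $G$ has a negative upper limit at zero and $\delta^*$ is below the Shannon limit, the inequality is strict from the critical erasure probability of $E_G$ to a point beyond $\delta^*$. The gain can be large. Over large fields there are ensembles for which $\delta^*$ is arbitrarily close to $0$, while $\widetilde E_G$ is exact and stays positive up to an erasure probability arbitrarily close to $1$.

Several ingredients are borrowed. Didier [6] follows the hidden subcode, using worst-case support sizes. Exponential clocks are a device from network reliability [8]. The survival probability of a codeword comes from Karger's contraction argument [9], which was refined in [10] and carried over to codes in [11]. Plotkin averaging inside the erased set is classical in the study of thresholds [12].

## II. Preliminaries

Logarithms are natural and $\theta=1-1/q$. We write $H_b$ for the binary entropy function and $\mathcal D(u,v)$ for the binary Kullback–Leibler divergence.

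An ensemble of length $n$ is a probability distribution on linear codes $\mathsf C\subseteq\mathbb F_q^n$, whose dimensions may differ. Symbols are erased independently with probability $\epsilon\in(0,1)$, and we put $\rho=\ln(1/\epsilon)$. Decoding fails when the erased set contains the support of a nonzero codeword. Let $\bar P_B(\epsilon)$ be the average failure probability. For a sequence of ensembles, the error exponent is $E(\epsilon)=\liminf_n-\frac1n\ln\bar P_B(\epsilon)$. The threshold $\epsilon^*_{\mathsf{ML}}$ is the supremum of the $\epsilon$ for which $\bar P_B(\epsilon)\to0$.

Let $\mathcal A_w$ be the average number of codewords of weight $w$. Let $G:(0,1]\to[-\infty,\infty)$ be bounded above and not identically $-\infty$. Our basic assumption is that, for some $\eta_n\ge0$,
$$\mathcal A_w\le e^{n[G(w/n)+\eta_n]},\qquad 1\le w\le n. \tag{1}$$
We call $G$ a *weight spectral shape* of the sequence if two conditions hold:

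- (1) holds with $\eta_n\to0$;
- whenever $G(\omega)$ is finite, there are weights $w_n$ with $w_n/n\to\omega$ and $\frac1n\ln\mathcal A_{w_n}\to G(\omega)$.

The uniform convergence assumed in [5] implies both. By the *rate* we mean $\bar r=\sup G/\ln q$. When positive, it equals $\lim\frac1n\log_q\mathbb E|\mathsf C|$. We write $G(0^+)=\limsup_{\omega\to0}G(\omega)$.

For $0<\omega\le\delta\le1$ put
$$J_\delta(\omega)=H_b(\omega)-\delta H_b(\omega/\delta)=-\int_\delta^1\ln(1-\omega/t)\,dt .$$
The exponent of [5, Th. 1] is
$$E_G(\epsilon)=\inf_{0<\delta\le1}\big[\mathcal D(\delta,\epsilon)+\max\{0,g(\delta)\}\big],\qquad g(\delta)=\inf_{0<\omega\le\delta}\big[J_\delta(\omega)-G(\omega)\big]. \tag{2}$$
The function $g$ is nonincreasing, and $\delta^*=\sup\{\delta:g(\delta)>0\}$, with $\sup\emptyset=0$.

Our bound is built from truncated logarithms. For $v\ge0$ and $0<\gamma\le1$ define
$$\ell_\gamma(v)=-\frac1\gamma\ln\big(1-\gamma\min\{v,\theta\}\big),\qquad \ell_0(v)=\min\{v,\theta\},\qquad \ell=\ell_1 .$$
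Thus $\ell(v)=\ln q$ for $v\ge\theta$. The function
$$B(p)=\sum_{j\ge1}\frac{\theta^j}{j-p}$$
is positive for $p<1$ and increases from $-\infty$ to $+\infty$ on each interval $(i,i+1)$, $i\ge1$. Its real zeros therefore consist of one point $p_i$ in each such interval. For $\gamma\in[0,1]$, with $0^0=1$, set
$$c_0(\gamma)=\frac1{q(1-\gamma\theta)},\qquad c_i(\gamma)=\frac1{B'(p_i)}\sum_{j\ge1}\frac{\theta^j\gamma^{j-1}}{p_i-j}\quad(i\ge1).$$
Let $m_\gamma$ be the measure on $[1,\infty)$ with an atom of mass $c_0(\gamma)$ at $1$ and density $\sum_{i\ge1}c_i(\gamma)y^{-p_i-1}$ on $(1,\infty)$. It depends only on $q$ and $\gamma$, and $m_1$ is the unit mass at $1$.

**Lemma 1.** *All $c_i(\gamma)$ are positive for $\gamma<1$. For every $\gamma\in[0,1]$,*
$$\int\ell(vy)\,m_\gamma(dy)=\ell_\gamma(v),\qquad v\ge0, \tag{3}$$
*and, for $0\le v\le\theta$,*
$$\frac v{1-\gamma v}=c_0(\gamma)\frac v{1-v}+\sum_{i\ge1}c_i(\gamma)\,p_i\int_1^\infty[\ell(vy)-\ell(v)]\,y^{-p_i-1}dy. \tag{4}$$
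*The total mass is $\|m_\gamma\|=\ell_\gamma(\theta)/\ln q$, so $\gamma\|m_\gamma\|\le1$. Finally, $m_\gamma\to m_0$ in total variation as $\gamma\to0$.*

*Proof:* Since $B(p_i)=0$, the sum defining $c_i$ equals
$$\sum_{j\ge1}\theta^j\,\frac{\gamma^{j-1}-\gamma^{p_i-1}}{p_i-j}.$$
Every term is nonnegative, and the first is positive for $\gamma<1$.

We next use the standard diagonalization of a rank-one perturbation. Consider the Hilbert space of real sequences with inner product $\langle f,h\rangle=\sum_{j\ge1}\theta^jf_jh_j$. Let $u_j=1/j$ and define
$$(Kf)_j=\frac{f_j-\kappa(f)}j,\qquad \kappa(f)=\frac{\langle f,u\rangle}{\langle\mathbf 1,u\rangle}.$$
The operator $K$ is compact and self-adjoint, and its null space is spanned by $\mathbf 1$.

Suppose $Kf=f/p$ with $f\ne0$. Then $f\perp\mathbf 1$ and $(p-j)f_j=p\kappa(f)$ for all $j$. If $\kappa(f)=0$, then $f$ has a single nonzero entry, contradicting $f\perp\mathbf 1$. So $f$ is a multiple of $(1/(p-j))_j$, and $f\perp\mathbf 1$ gives $B(p)=0$.

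By partial fractions, $\mathbf 1$ and the sequences $(1/(p_i-j))_j$ are mutually orthogonal. Their squared norms are $q-1$ and $B'(p_i)$, and by the spectral theorem they form a basis. Hence
$$\gamma^{j-1}=c_0(\gamma)+\sum_{i\ge1}\frac{c_i(\gamma)}{p_i-j}, \tag{5}$$
with convergence in the Hilbert space.

For $0<v\le\theta$ and $p=p_i$, integration by parts and a geometric series give
$$p\int_1^\infty[\ell(vy)-\ell(v)]y^{-p-1}dy=\int_1^{\theta/v}\frac{vy^{-p}}{1-vy}\,dy=\Big(\frac v\theta\Big)^pB(p)+\sum_j\frac{v^j}{p-j}=\sum_j\frac{v^j}{p-j}.$$
Since $\ell(v)=\sum_jv^j/j$, it follows that
$$\int_1^\infty\ell(vy)y^{-p-1}dy=\sum_j\frac{v^j}{j(p-j)}.$$
Taking the inner product of (5) with $((v/\theta)^j)_j$ now gives (4). Taking it with $((v/\theta)^j/j)_j$ gives (3) for $v\le\theta$. Both sides of (3) are constant for $v\ge\theta$, and $v=\theta$ gives the total mass.

The masses $c_0(\gamma)$ and $c_i(\gamma)/p_i$ are nonnegative and continuous in $\gamma$, and so is their sum. Scheffé's lemma yields the last claim. ∎

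For a finite nonnegative measure $\nu$ on $(0,\infty)$, let
$$\Psi_\nu(x)=\int\ell(x/t)\,\nu(dt).$$
This function is continuous and nondecreasing. The next lemma is a maximum principle of the kind used in potential theory.

**Lemma 2.** *Let $F=\Psi_\mu-\Psi_\nu$, and let $x_0>0$ satisfy $F(x)\le F(x_0)$ for all $x\ge x_0$. Then, for $0<x\le x_0$,*
$$F(x_0)\le\mu\big((0,x_0/\theta]\big)\ln q+\int_{t>x_0/\theta}\ell(x/t)\,\mu(dt)-\Psi_\nu(x). \tag{6}$$

*Proof:* Let $\sigma$ be the restriction of $\mu-\nu$ to $t>x_0/\theta$, and write $v=x_0/t$. For $y\ge1$,
$$\int[\ell(vy)-\ell(v)]\,d\sigma=F(x_0y)-F(x_0)\le0.$$
Divide by $y-1$ and let $y\downarrow1$. As $\ell$ is Lipschitz, dominated convergence gives $\int\frac v{1-v}d\sigma\le0$. By (4), with Tonelli's theorem applied to $\mu$ and $\nu$ separately, $\int\frac v{1-\gamma v}d\sigma\le0$ for every $\gamma\in[0,1]$. Integrating over $\gamma\in[x/x_0,1]$ gives $\int\ell(x_0/t)\,d\sigma\le\int\ell(x/t)\,d\sigma$. Therefore
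$$F(x_0)\le(\mu-\nu)\big((0,x_0/\theta]\big)\ln q+\int\ell(x/t)\,d\sigma .$$
Since $\ell\le\ln q$, the terms involving $\nu$ sum to at most $-\Psi_\nu(x)$. ∎

## III. Main Results

Theorem 1 gives the new bound and Theorem 2 compares it with $E_G$. Theorem 3 identifies cases in which $E_G$ cannot be improved.

Call a function *admissible* if it has the form $\alpha+\Psi_\nu$ with $\alpha\in\mathbb R$. When $G(\omega)$ is finite, define an envelope $G_\omega$ on $[\omega,\infty)$ by $G_\omega(\omega)=G(\omega)$ and
$$G_\omega(x)=\inf\{\Psi(x):\Psi\text{ admissible},\ \Psi\ge G\text{ on }[\omega,1]\},\qquad x>\omega .$$
It is nondecreasing and lies between $G(\omega)$ and $\sup G$. From now on, $\omega$ ranges over the points where $G$ is finite.

**Theorem 1.** *Every ensemble of length $n$ satisfying (1) obeys*
$$\bar P_B(\epsilon)\le3qn^6\exp\big\{-n[\widetilde E_G(\epsilon)-\eta_n]\big\},$$
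*where*
$$\widetilde E_G(\epsilon)=\inf_\omega\ \sup_{0\le\gamma\le1}\ \gamma\Big[\omega\ln\frac1\epsilon-T(\omega,\gamma)\Big],\qquad T(\omega,\gamma)=\int G_\omega(\omega y)\,m_\gamma(dy). \tag{7}$$
*In particular, $E(\epsilon)\ge\widetilde E_G(\epsilon)$ if $\eta_n\to0$.*

*Proof:* We express failure in terms of a random chain of subcodes, constrain the chain through the spectrum, extend the constraints by Lemma 2, and finish with Lemma 1.

*1) The chain of hidden subcodes.* Give the coordinates independent exponential clocks of rate $1$, and declare a coordinate erased if its clock has not rung by time $\rho$. At each time, consider the codewords that vanish on all coordinates whose clocks have rung. This subcode passes through a chain
$$\mathsf C=C_k\supset C_{k-1}\supset\dots\supset C_0=\{0\},\qquad\dim C_d=d.$$
The zero code never fails, so let $k\ge1$. Let $t_d$ be the support size of $C_d$, so that $1\le t_1<\dots<t_k\le n$.

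By memorylessness, $C_{d-1}$ is obtained by setting a uniformly chosen coordinate of the support of $C_d$ to zero. Given the chain, the holding times $X_d$ are independent and exponential with rates $t_d$. Decoding fails exactly when $\sum_dX_d>\rho$.

For $0\le\lambda\le t_1$ we have $\Pr(X_1>z)\le e^{-\lambda z}$ for all real $z$. Taking $z=\rho-\sum_{d\ge2}X_d$ and averaging gives
$$\Pr(\text{failure}\mid\text{chain})\le e^{-\lambda\rho}\prod_{d=2}^k(1-\lambda/t_d)^{-1}. \tag{8}$$

*2) Constraints from the spectrum.* For a nonzero $c\in\mathsf C$ of weight $|c|$, let
$$Y_d(c)=\prod_{j>d}(1-|c|/t_j)^{-1}\quad\text{if }c\in C_d,$$
and let $Y_d(c)=0$ otherwise. A word of $C_d$ survives into $C_{d-1}$ with probability $1-|c|/t_d$. Downward induction from $Y_k(c)=1$ therefore gives $\mathbb E[Y_d(c)\mid\mathsf C]\le1$. Almost surely no nonzero codeword has $G(|c|/n)=-\infty$. By (1), the variable
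$$M=\sum_{d=1}^k\sum_{c\ne0}Y_d(c)\,e^{-nG(|c|/n)}$$
satisfies $\mathbb EM\le n^2e^{n\eta_n}$.

The mean weight in $C_d$ is $\theta t_d$. Call a word of $C_d$ *light* if its weight is at most $\theta t_d$. All other words have weight at least $\theta t_d+1/q$. By Markov's inequality, the fraction of light words is at least $1/((q-1)t_d+1)\ge1/(qn)$.

A light word of $C_d$ is also light in $C_{d+1}$, and the only light word of $C_1$ is zero. So the indices $d\ge1$ for which zero is the only light word form an interval $\{1,\dots,b\}$, and $q^b\le qn$. Choose weights $w_d$ as follows:

- for $d\le b$, let $w_d$ be the minimum distance of $C_d$;
- for $d>b$, let $w_d$ be a most frequent weight among the nonzero light words of $C_d$.

In both cases $C_d$ has at least $q^d/(2qn^2)$ words of weight $w_d$. Put $a=\ln(2qn^2M)$. Keeping only these words in $M$ gives
$$d\ln q-\sum_{j>d}\ln(1-w_d/t_j)\le nG(w_d/n)+a,\qquad1\le d\le k. \tag{9}$$

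*3) Extending the constraints.* Let $\omega=\min_dw_d/n$, and let $\mu$ put mass $1/n$ at each point $t_d/n$ with $d>b$. We claim that
$$\Psi_\mu(x)\le G_\omega(x)+a/n,\qquad x\ge\omega. \tag{10}$$
For every $d$, the left side of (9) is at least $n\Psi_\mu(w_d/n)$. This proves (10) at $x=\omega$.

For the remaining $x$, fix an admissible $\alpha+\Psi_\nu$ that dominates $G$ on $[\omega,1]$. The function $F=\Psi_\mu-\Psi_\nu$ is continuous, and it is nonincreasing on $[1,\infty)$ because $\Psi_\mu$ is constant there. It therefore attains its maximum over $[\omega,\infty)$ at some $x_0$. We apply Lemma 2 with the following choice of $x$.

*Case 1:* Some $d>b$ has $\theta t_d\le nx_0$. Take the largest such $d$, and let $x=w_d/n\in[\omega,x_0]$. The first two terms on the right of (6) sum to
$$\frac1n\Big[(d-b)\ln q-\sum_{j>d}\ln(1-w_d/t_j)\Big],$$
which is at most $G(x)+a/n$ by (9).

*Case 2:* There is no such $d$. Take $x=\omega$. The same two terms sum to $\Psi_\mu(\omega)\le G(\omega)+a/n$.

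In either case $F(x_0)\le G(x)+a/n-\Psi_\nu(x)\le\alpha+a/n$. Hence $\Psi_\mu\le\alpha+\Psi_\nu+a/n$ on $[\omega,\infty)$. Taking the infimum over admissible majorants proves (10).

*4) Bounding the failure probability.* In (8) take $\lambda=\gamma\omega n$, which is at most $w_1=t_1$.

If $b\ge2$, then $w_2$ is at most the mean nonzero weight of $C_2$, namely $qt_2/(q+1)$. Each factor of (8) with $2\le d\le b$ is then at most $q+1$, and the product of these factors is at most $q^{2(b-1)}\le n^2$.

For $d>b$ we have $\omega n\le w_d\le\theta t_d$. Using (3), (10) and $\gamma\|m_\gamma\|\le1$,
$$-\sum_{d>b}\ln(1-\lambda/t_d)=n\gamma\int\Psi_\mu(\omega y)\,m_\gamma(dy)\le n\gamma T(\omega,\gamma)+\max\{a,0\}.$$
The chain is fixed here, so we may optimize over $\gamma$ and obtain
$$\Pr(\text{failure}\mid\text{chain})\le n^2(1+2qn^2M)\,e^{-n\widetilde E_G(\epsilon)}.$$
Averaging and using $\mathbb EM\le n^2e^{n\eta_n}$ completes the proof. ∎

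**Remark 1.** The envelope need not be computed, since any upper bound on it may be used in (7). One choice is the least concave nondecreasing majorant of $G$. Indeed, if $G(x)\le\alpha+\beta x$ with $\beta\ge0$, then $\alpha+\beta t\,\ell(x/t)$ is an admissible majorant for $t\ge1/\theta$, and it tends to $\alpha+\beta x$ as $t\to\infty$. With this choice, (7) is a two-parameter optimization of an explicit one-dimensional integral.

**Remark 2.** By [13, Th. 1], the optimal block error probability of a binary linear code on a binary-input memoryless symmetric channel with Bhattacharyya parameter $Z$ is at most its value on the erasure channel with $\epsilon=Z$. For $q=2$, Theorem 1 therefore applies to every such channel with $0<Z<1$.

To compare the two exponents we first describe $E_G$. Define
$$\Lambda(x)=\int_{\delta^*}^1\ell(x/t)\,dt,\qquad u_\epsilon(\omega)=\omega\ln\frac1\epsilon-G(\omega),\qquad\omega_\epsilon=\frac{\delta^*-\epsilon}{1-\epsilon}.$$
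The *critical erasure probability* of $E_G$ is
$$\epsilon_c=\inf\{\epsilon\in(0,\delta^*):E_G(\epsilon)=\mathcal D(\delta^*,\epsilon)\}.$$

**Lemma 3.** *Let $G$ be a weight spectral shape with $\bar r>0$.*

1. *$G\le\Lambda$ on $(0,1]$. In particular $\delta^*\le1-\bar r$.*
2. *$E_G(\epsilon)=0$ for $\epsilon\ge\delta^*$, while for $\epsilon<\delta^*$,*
$$E_G(\epsilon)=\min\Big\{\mathcal D(\delta^*,\epsilon),\ \inf_{\omega\le\omega_\epsilon}u_\epsilon(\omega)\Big\}.$$
3. *If $G(0^+)<0$, then $\epsilon_c<\delta^*$. Moreover, for each $\epsilon\in(\epsilon_c,\delta^*)$ there is $\omega'>\omega_\epsilon$ such that*
$$\inf_{\omega\le\omega'}u_\epsilon(\omega)>\mathcal D(\delta^*,\epsilon)=E_G(\epsilon).$$

*Proof:* 1) The mean number of codewords supported in a uniformly random set of size $h$ is
$$N_h=1+\sum_{w=1}^h\mathcal A_w\frac{\binom hw}{\binom nw}=1+\sum_{w=1}^h\mathcal A_w\,e^{-nJ_{h/n}(w/n)+O(\ln n)}.$$
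Adding a coordinate raises the dimension by at most one, so $N_{h+1}\le qN_h$. Let $\delta=0$ or $0<\delta<\delta^*$. Then (1) gives $N_{\lfloor\delta n\rfloor}=e^{o(n)}$.

If $\omega\le\theta\delta$, then $G(\omega)\le J_\delta(\omega)=\int_\delta^1\ell(\omega/t)dt$. Otherwise put $\delta'=\min\{1,\omega/\theta\}>\delta$. Take weights $w_n$ attaining $G(\omega)$, and let $h=\min\{n,\lceil w_n/\theta\rceil\}$. The inequality $N_h\le q^{h-\lfloor\delta n\rfloor}e^{o(n)}$ yields
$$G(\omega)\le(\delta'-\delta)\ln q+J_{\delta'}(\omega)=\int_\delta^1\ell(\omega/t)\,dt.$$
Letting $\delta\to\delta^*$ gives $G\le\Lambda\le(1-\delta^*)\ln q$.

2) We have $g\le0$ on $(\delta^*,1]$ and, by part 1, $g\ge0$ on $(0,\delta^*]$. The range $\delta>\delta^*$ contributes $0$ to (2) if $\epsilon\ge\delta^*$, and $\mathcal D(\delta^*,\epsilon)$ otherwise. For the other range let $\epsilon<\delta^*$, and use the identity
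$$\mathcal D(\delta,\epsilon)+J_\delta(\omega)=\omega\rho+(1-\omega)\,\mathcal D\Big(\frac{\delta-\omega}{1-\omega},\epsilon\Big), \tag{11}$$
whose last term is read as zero at $\omega=1$. Fix $\omega\le\delta^*$ and minimize over $\delta\in[\omega,\delta^*]$. If $\omega\le\omega_\epsilon$, the last term can be made zero, and the contribution to (2) is $u_\epsilon(\omega)$. Otherwise the minimum is at $\delta=\delta^*$, and the contribution is at least $\mathcal D(\delta^*,\epsilon)$.

3) Choose $\underline\omega,\zeta>0$ such that
$$G\le-\zeta\quad\text{on }(0,\underline\omega]. \tag{12}$$
Then $g(\underline\omega)\ge\zeta$, so $\delta^*>0$. As $\epsilon\uparrow\delta^*$, both $\omega_\epsilon$ and $\mathcal D(\delta^*,\epsilon)$ tend to zero, while $u_\epsilon\ge\zeta$ on $(0,\underline\omega]$. Part 2 gives $\epsilon_c<\delta^*$.

For $\epsilon\in(\epsilon_c,\delta^*)$, pick $\epsilon'<\epsilon$ with $E_G(\epsilon')=\mathcal D(\delta^*,\epsilon')$. Then $u_{\epsilon'}\ge\mathcal D(\delta^*,\epsilon')$ on $(0,\omega_{\epsilon'}]$. Since $\partial_z\mathcal D(\delta^*,z)=-\omega_z/z$, on this interval
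$$u_\epsilon(\omega)-\mathcal D(\delta^*,\epsilon)\ge\int_{\epsilon'}^\epsilon(\omega_z-\omega)\frac{dz}z .$$
The right side is continuous and decreasing in $\omega$. It is positive at $\omega_\epsilon$, because $\omega_z$ is strictly decreasing in $z$. It is therefore still positive at some $\omega'\in(\omega_\epsilon,\omega_{\epsilon'})$, which proves the strict inequality. The equality follows from part 2. ∎

**Theorem 2.** *Let $G$ be a weight spectral shape with $\bar r>0$, and put*
$$\tilde\delta=\exp\Big\{-\sup_\omega\frac{T(\omega,0)}\omega\Big\}.$$

1. *$\widetilde E_G(\epsilon)\ge E_G(\epsilon)$ for all $\epsilon\in(0,1)$.*
2. *If $G(0^+)<0$, then $\widetilde E_G(\epsilon)>0$ for all $\epsilon<\tilde\delta$, and hence $\epsilon^*_{\mathsf{ML}}\ge\tilde\delta$.*
3. *If $G(0^+)<0$ and $\delta^*<1-\bar r$, then $\epsilon_c<\delta^*<\tilde\delta$ and*
$$\widetilde E_G(\epsilon)>E_G(\epsilon)\qquad\text{for all }\epsilon\in(\epsilon_c,\tilde\delta).$$

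*Proof:* Let $\Delta=(1-\bar r-\delta^*)\ln q\ge0$. Both $\Lambda$ and the constant $\bar r\ln q$ are admissible majorants of $G$. Thus $G_\omega\le\Lambda$ on $[\omega,\infty)$ and $G_\omega\le\Lambda-\Delta$ on $(1,\infty)$. Apply (3), keeping the deficit at the atom $y=1$ and on $y>1/\omega$. This gives
$$T(\omega,\gamma)\le\int_{\delta^*}^1\ell_\gamma(\omega/t)\,dt-c_0(\gamma)[\Lambda(\omega)-G(\omega)]-\frac{\Delta\,c_1(\gamma)}{p_1}\,\omega^{p_1}. \tag{13}$$

1) Taking $\gamma=0$ shows $\widetilde E_G\ge0$, so we may assume $\epsilon<\delta^*$. For $\omega\le\omega_\epsilon$, the choice $\gamma=1$ in (7) gives $u_\epsilon(\omega)\ge E_G(\epsilon)$. For $\omega>\omega_\epsilon$, choose $\gamma=\omega_\epsilon/\omega$. Then
$$\gamma\int_{\delta^*}^1\ell_\gamma(\omega/t)\,dt\le J_{\delta^*}(\omega_\epsilon)=\omega_\epsilon\rho-\mathcal D(\delta^*,\epsilon)$$
by (11). So (13) yields
$$\gamma[\omega\rho-T(\omega,\gamma)]\ge\mathcal D(\delta^*,\epsilon)+\frac{\Delta\,\gamma\,c_1(\gamma)}{p_1}\,\omega^{p_1}, \tag{14}$$
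which is at least $E_G(\epsilon)$.

2) Take $\underline\omega,\zeta$ as in (12). If $G(\omega)\le-\zeta$, then $\gamma=1$ gives a value of at least $\zeta$. Every other $\omega$ exceeds $\underline\omega$ and satisfies
$$|G_\omega|\le\max\{\zeta,\ln q\},\qquad\omega\rho-T(\omega,0)\ge\underline\omega\,\ln(\tilde\delta/\epsilon)>0.$$
By Lemma 1, $T(\omega,\gamma)\to T(\omega,0)$ uniformly over these $\omega$ as $\gamma\to0$. A single small $\gamma>0$ therefore gives a positive lower bound for all of them.

3) Now $\Delta>0$. Set $\gamma=0$ in (13), where $\ell_0(v)\le v$ and $c_0(0)=1/q$. Use the middle term for $\omega\le\underline\omega$ and the last term otherwise. We obtain
$$\ln\frac{\tilde\delta}{\delta^*}\ge\min\Big\{\frac\zeta{q\,\underline\omega},\ \frac{\Delta\,c_1(0)}{p_1}\,\underline\omega^{\,p_1-1}\Big\}>0.$$
On $[\delta^*,\tilde\delta)$, part 2 gives $\widetilde E_G>0=E_G$.

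For $\epsilon\in(\epsilon_c,\delta^*)$, take $\omega'$ from Lemma 3. On $\omega\le\omega'$, the choice $\gamma=1$ exceeds $E_G(\epsilon)$ by a fixed positive amount. On $\omega>\omega'$, the value $\gamma=\omega_\epsilon/\omega$ stays in the compact interval $[\omega_\epsilon,\omega_\epsilon/\omega']\subset(0,1)$. The last term of (14) is then bounded away from zero. ∎

The condition $\delta^*<1-\bar r$ cannot be dropped. Nor can a strict improvement hold in general for all small $\epsilon$.

**Theorem 3.** *Let $G$ be a weight spectral shape with $\bar r>0$ and $G(0^+)<0$. In each of the following cases, $E_G(\epsilon)=\widetilde E_G(\epsilon)$, and this value is the infimum of $E(\epsilon)$ over all ensemble sequences with shape $G$:*

1. *$\delta^*=1-\bar r$ and $\epsilon>\epsilon_c$;*
2. *$G$ is finite everywhere and $\epsilon$ is sufficiently small.*

*Proof:* By Theorems 1 and 2, every such sequence has $E\ge\widetilde E_G\ge E_G$. For the converse, it suffices to construct an auxiliary ensemble with AWE at most $\mathcal A_w$ and exponent at most $E_G(\epsilon)$, or arbitrarily close to it. Its equal mixture with the original ensemble has AWE between $\mathcal A_w/2$ and $\mathcal A_w$, and hence shape $G$.

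1) Let $\pi_k=\Pr(\dim\mathsf C=k)$, and choose $k$ to maximize $\pi_kq^k$. Then $k'=\lfloor\log_q(\pi_kq^k)\rfloor=\bar rn+o(n)$. Draw $\mathsf C$ conditionally on having dimension $k$, and take a uniformly random subcode of dimension $k'$. Each nonzero word is retained with probability at most $q^{k'-k}\le\pi_k$, so the AWE is at most $\mathcal A_w$.

Decoding fails whenever there are more than $n-k'$ erasures. The exponent is thus at most $\mathcal D(1-\bar r,\epsilon)$ for $\epsilon<1-\bar r$, and zero otherwise. By Lemma 3 this value is $E_G(\epsilon)$.

2) By (2) and (11), $E_G(\epsilon)\ge\inf_\omega u_\epsilon(\omega)$. Take $\underline\omega$ from (12). For small $\epsilon$ and all $\omega>\underline\omega$,
$$u_\epsilon(\omega)\ge\underline\omega\rho-\ln q>u_\epsilon(\underline\omega/2).$$
So the infimum may be restricted to $\omega\le\underline\omega$, where $G<0$. Fix such an $\omega$ and weights $w_n$ attaining $G(\omega)$. With probability $\min\{1,\mathcal A_{w_n}\}/q$ take the span of a word of weight $w_n$, and otherwise take the zero code. The AWE is at most $\mathcal A_w$, and the exponent is $u_\epsilon(\omega)$. ∎

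We now apply the bound to two families. It can be evaluated exactly for the first. The second is the Raptor family studied in [5].

## IV. Results for Specific Ensembles

### A. Random Parity-Check Codes with Repetition

Gallager's random coding exponent for the erasure channel at rate $r_0\in(0,1)$ is
$$E_r(r_0,\epsilon)=\max_{0\le s\le1}\big[s(1-r_0)\ln q-\ln(1+(q^s-1)\epsilon)\big].$$
For $Q>1$ let $h_Q(x)=H_b(x)+x\ln(Q-1)$. With $L=1$, the first statement below gives the Shulman–Feder exponent for this channel.

**Theorem 4.** *Let $L>0$ be real and suppose that*
$$G(\omega)\le\frac1L\big[h_q(\omega)-(1-r_0)\ln q\big],\qquad0<\omega\le1. \tag{15}$$
*Then $\widetilde E_G(\epsilon)\ge\frac1LE_r(r_0,\epsilon^L)$.*

*For integer $L$, take the code defined by a uniformly random $\lceil(1-r_0)N\rceil\times N$ parity-check matrix and repeat each symbol $L$ times. This ensemble has the right side of (15) as its shape, and*
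$$E(\epsilon)=\widetilde E_G(\epsilon)=\frac1LE_r(r_0,\epsilon^L)\qquad\text{for all }\epsilon\in(0,1).$$

*Proof:* Direct integration gives
$$-\int_0^1\ln\big(1-\min\{x/t,\,1-1/Q\}\big)\,dt=h_Q\big(\min\{x,\,1-1/Q\}\big). \tag{16}$$
The function $h_q$ is largest at $\theta$. Hence $\frac1L\big[\int_0^1\ell(x/t)dt-(1-r_0)\ln q\big]$ is an admissible majorant of $G$.

For $s\in(0,1]$ put $Q=q^s$ and $\gamma=(1-1/Q)/\theta$, so that $\gamma\|m_\gamma\|=s$. By (3) and (16),
$$\gamma T(\omega,\gamma)\le\frac1L\big[h_Q(x)-s(1-r_0)\ln q\big],\qquad x=\min\{\gamma\omega,\,1-1/Q\}.$$
The log-sum inequality gives $h_Q(x)\le\ln(1+(Q-1)\epsilon^L)+xL\rho$. Since $x\le\gamma\omega$, substituting in (7) and optimizing over $s$ proves the first statement.

For the repeated ensemble, $n=LN$ and
$$\mathcal A_{Lw}=\binom Nw(q-1)^wq^{-\lceil(1-r_0)N\rceil},\qquad w\ge1,$$
while no other nonzero weights occur. This gives the stated shape.

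Each symbol of the underlying code is lost with probability $\epsilon^L$. Given $j\ge1$ lost symbols, decoding fails if the first $j-1$ corresponding columns are dependent, or if the last lies in their span. This has probability at least $\min\{1,q^{j-1-\lceil(1-r_0)N\rceil}\}$. Therefore
$$L\,E(\epsilon)\le\min_{0\le\delta\le1}\ \max_{0\le s\le1}\big[\mathcal D(\delta,\epsilon^L)+s(1-r_0-\delta)\ln q\big]=E_r(r_0,\epsilon^L),$$
where the equality follows from the minimax theorem. Theorem 1 and the first statement give the reverse inequality. ∎

For this ensemble $\widetilde E_G$ is positive exactly when $\epsilon<(1-r_0)^{1/L}$. If $L\ge2$, then
$$\delta^*\le(1-r_0)^{1/L}<1-r_0/L=1-\bar r,$$
so Theorem 2 gives a strict improvement over every field.

To measure the gap, take $\omega=\theta\delta$ in (2). Since $J_\delta(\theta\delta)=h_q(\theta\delta)-\delta\ln q$, we have
$$L\,g(\delta)\le(L-1)J_\delta(\theta\delta)-(\delta-1+r_0)\ln q.$$
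As $J_\delta\le\ln2$, it follows that
$$\delta^*\le1-r_0+\frac{L-1}{\log_2q}. \tag{17}$$
Choose $r_0$ near $1$, then $L$ large, and then $q$ large. This makes $\delta^*$ arbitrarily close to $0$ and $(1-r_0)^{1/L}$ arbitrarily close to $1$.

**Example 1.** Let $q=256$, $L=2$ and $r_0=3/4$. By (17), $E_G$ vanishes for $\epsilon\ge3/8$. The new exponent is positive for all $\epsilon<1/2$, and $\widetilde E_G(3/8)=\frac12\mathcal D(\frac14,\frac9{64})\approx0.0209$.

### B. Fixed-Rate Raptor Codes

Consider the binary Raptor ensembles with random precoders of [5, Sec. IV-B], with inner rate $r_{\mathsf i}$ and outer rate $r_{\mathsf o}$. Their shape has maximum $r_{\mathsf i}r_{\mathsf o}\ln2$, so $\bar r=r_{\mathsf i}r_{\mathsf o}$. Theorem 2 gives a strict improvement whenever $G(0^+)<0$ and $\delta^*<1-r_{\mathsf i}r_{\mathsf o}$.

**Example 2.** Take the ensemble of [5, Example 1], with $r_{\mathsf i}=0.8$, $r_{\mathsf o}=0.99$ and the 3GPP output degree distribution $\Omega$. There $G(0^+)<0$ and $\delta^*=0.090771<0.208=1-\bar r$. Hence $\widetilde E_G>E_G$ on $(\epsilon_c,\tilde\delta)$.

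The following figures are a numerical illustration, not a certified computation. For each $z\in(0,1]$ we have $G(x)\le\Phi(z)+x\ln(1/z)$, where
$$\Phi(z)=\max_{0\le\lambda\le1}\Big[0.8H_b(\lambda)+\ln\frac{1+z+(1-z)\Omega(1-2\lambda)}2\Big]-0.008\ln2 .$$
At $z=0.05,\ 0.09,\ 0.15,\ 1$, the values of $\Phi$, rounded up, are $-0.0014,\ 0.0001,\ 0.0043,\ 0.549$. Using just these four lines in Remark 1 gives $\tilde\delta>0.095$.

## V. Conclusions

We have bounded the erasure-channel error exponent of linear code ensembles by following the hidden subcode under random shortening. The bound has the same input as that of [5] and is never weaker for ensembles of positive rate. When $G(0^+)<0$, it is strictly stronger throughout $(\epsilon_c,\delta^*]$ and somewhat beyond, unless $\delta^*$ is at the Shannon limit. In that case no bound based on the shape alone can do better above $\epsilon_c$. The new exponent is exact for random parity-check codes with repetition. We do not claim that it is the best possible bound for every shape.
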